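# EXACT DISTRIBUTED SHORTEST PATHS UNDER DIRECTED AND NEGATIVE EDGE WEIGHTS WITH A SUBQUADRATIC NUMBER OF MESSAGES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the number of messages needed to compute shortest paths in a synchronous network of $n$ nodes, where a node initially knows only its neighbors and the weights of its own edges. Bellman-Ford sends distance labels across every edge, so one route computation costs at least order $n^2$ messages in a dense network. We show that this cost can be avoided. We give a randomized algorithm that finds exact single-source distances and a shortest path tree in polynomial time with $O(n^{2-\epsilon})$ messages of $O(\log n)$ bits, for an absolute constant $\epsilon>0$. The weights are polynomially bounded integers that may depend on the direction and may be negative. In a dense network, almost all edges never carry a message. The main tool is a coding scheme that counts exactly the edges whose weight and two endpoint labels satisfy an inequality, although neither endpoint is given the label of the other.

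***Index Terms*—Shortest path problem, message complexity, distributed Bellman-Ford algorithm, negative weights, regenerating codes.**

## I. INTRODUCTION

Suppose that each node of a network knows its neighbors and the weights of its incident edges, and nothing else about the topology. The nodes wish to find exact shortest paths by exchanging as few short messages as possible. This task is the inner loop of distributed route learning. The DBFL algorithm of Tehrani and Zhao [1] solves it after every exploration packet, with sample means as weights. Their analysis charges $O(n^2)$ messages each time, and this is the origin of the quadratic factor in their message complexity. We ask whether that factor is inherent in the shortest path problem.

### I-A. Shortest Paths without Exchanging Distance Labels

A quadratic cost seems necessary even for checking an answer. Distance labels $d$ can be correct only if $d(u)+w(u,v)\ge d(v)$ on every arc. Node $u$ lacks $d(v)$, node $v$ lacks $d(u)$, and one violation among $n^2$ arcs invalidates the labels. We show that $O(n^{2-\epsilon})$ messages nevertheless suffice to compute the labels, with directed and negative weights (Theorem 1).

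There are three difficulties.

First, information held at the two ends of an edge must be combined without using the edge. We give a polynomial identity that splits a rank-one matrix into a matrix with compressible rows and a matrix with compressible columns. Each endpoint then processes one of the two.

Second, this identity evaluates sums of products, whereas shortest paths require comparisons, which have high rank. We reduce comparisons to equations and test these modulo a small prime. A second use of the identity locates all false positives, which makes the resulting counts exact.

Third, a shortest path can have $n-1$ hops even in a dense network, while we can afford only a small power of $n$ counting operations. We show that slightly outdated counts are enough to drive an adaptive graph search. Polylogarithmically many searches then give exact distances.

### I-B. Related Work

Broadcast needs $\Omega(|E|)$ messages if nodes do not know the identifiers of their neighbors [2], or if they know them but can only compare them [3]. King, Kutten and Thorup [4] showed that hashing the identifiers yields a minimum spanning tree with $\tilde O(n)$ messages. Tradeoffs between time and messages followed [5], [6].

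For shortest paths, savings are known in stronger models. With exponentially many rounds, any graph problem can be solved with $\tilde O(n)$ messages by encoding data in silence [7]. Breadth-first search admits message-efficient algorithms with messages of unbounded size [8] or with quantum routing [9]. Communication protocols for negative weights have been studied when two parties hold the entire graph [10]. In our model, all-pairs shortest paths can be computed with $\tilde O(n^2)$ messages [11]. We know of no published polynomial-time algorithm in this model that finds exact weighted distances with $O(n^{2-\epsilon})$ messages, even for one source and positive symmetric weights.

Several of our ingredients adapt earlier ideas. Lemma 1 follows the sparse backbones of [5]. Lemma 2 is modeled on interference alignment in regenerating codes [12], combined with a code of large distance as in [13]. Reducing an inequality to equations on binary prefixes is a known device [14], as is hashing modulo a prime. Repeated reweighting by approximate distances goes back to [15]. Lemma 6 is the decomposition of Bernstein, Nanongkai and Wulff-Nilsen [16], which we use in the bottom-up manner of [17]. Our contribution is the exact counting and searching method of Sec. III and the message bound that follows from it. We prove everything we use except standard facts and the spanning forest theorem of [4].

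## II. PROBLEM STATEMENT

The network is a connected undirected graph $G(V,E)$ with $n$ nodes, which have distinct $O(\log n)$-bit identifiers. Each edge gives two arcs. An arc is either unusable for routing or has an integer weight with $|w(u,v)|\le W=n^{O(1)}$. No directed cycle has negative weight.

A node knows $n$, $W$, its identifier, the identifiers of its neighbors, the weights of both arcs of each incident edge, and whether it is the source $S$. Nodes start together, have private random bits, and work in synchronous rounds. In each round a node may send one *word* of $O(\log n)$ bits to each neighbor, or stay silent. This is the $\mathrm{KT}_1$ CONGEST model. Each node must output its distance from $S$ and its parent in a shortest path tree, or report that it is unreachable. Reversing the arcs gives routes toward a destination.

We write $\tilde O$ to hide factors polylogarithmic in $n$. "With high probability" (w.h.p.) means with probability $1-n^{-C}$ for any chosen constant $C$. All integers below are bounded by polynomials in $n$ known in advance. Every subroutine is allotted a fixed polynomial number of rounds, so sequencing subroutines costs no messages.

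We assume that $n$ is large. Let $\kappa$ be the largest power of two not exceeding $n^{1/250000}$, and set

$$\lambda=\kappa^6,\qquad A=\lambda^{12}.\tag{1}$$

Let $N$ be the power of two in $[2\lambda n,4\lambda n)$. Then $A^{3073}=\kappa^{221256}\le N$.

We use the following theorem of [4]. In this model, a spanning forest of a graph with at most $n$ nodes can be constructed w.h.p. with $O(n\log n)$ messages and rounds.

## III. COUNTING AND SEARCHING WITH FEW MESSAGES

A *test* consists of a set $H$ of arcs and an integer function

$$z(u,v)=\alpha(u)+\beta(v)+\gamma(u,v),\qquad (u,v)\in H.\tag{2}$$

Both endpoints know whether $(u,v)\in H$, and both know $\gamma(u,v)$. The labels $\alpha(u)$ and $\beta(u)$ are known only to $u$. In this section we count and search the arcs on which $z$ lies in a given interval.

### III-A. Clusters and Leaders

*Lemma 1:* W.h.p., with $\tilde O(n^2/\kappa)$ messages, the nodes can form disjoint *clusters* with the following properties.

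1. Only $O(n^2/\kappa)$ edges are not inside a cluster. These are called *light*, and their endpoints know them.
2. Each cluster has a leader, which can exchange a word with any member using $O(\kappa\log n)$ messages.
3. The members of a cluster have distinct indices in $\{1,\dots,N\}$. The leader knows all of them, and each member knows its own and those of its neighbors in the cluster.

*Proof:* For $n$ rounds, any node with fewer than $n/\kappa$ remaining neighbors withdraws and informs those neighbors. This removes at most $n^2/\kappa$ edges. The clusters are the components of the remaining graph, whose minimum degree is at least $n/\kappa$.

Build a spanning forest of this graph by [4]. Each remaining node becomes a hub with probability $\Theta(\kappa\log n/n)$, and hubs inform their neighbors. W.h.p. there are $O(\kappa\log n)$ hubs and each remaining node is adjacent to one. Each such node adds one edge to a hub to the forest.

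The resulting graph has $O(n)$ edges, connects each cluster, and is dominated by the hubs. A hub is within one hop of at most three nodes of a minimum-hop path. Hence every cluster has diameter $O(\kappa\log n)$ in this graph. Flooding the least identifier for that many rounds gives a leader and a tree of that depth.

The leader collects its members' identifiers. From a universal family of hash functions into $\{1,\dots,N/2\}$, it chooses one with at most $n^2/N$ colliding pairs. It gives distinct indices above $N/2$ to the at most $n/\lambda$ identifiers involved in collisions. It sends the function and this list to every member. ■

In the rest of this section, costs inside a cluster are measured in words exchanged with the leader. We identify members with their indices.

### III-B. Sums of Shared Matrices

Fix a prime field of size $n^{O(1)}$. An $N\times N$ matrix $X$ over this field is *$q$-shared* if

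$$X(u,v)=\sum_{i=1}^q C_i(u,v)\,s_i(u)\,t_i(v),\tag{3}$$

where the leader knows the vectors $s_i,t_i$, and both $u$ and $v$ know $C_i(u,v)$. We require $C_i(u,v)=0$ unless $u$ and $v$ are adjacent members. For a power of two $h\le N$, divide the matrix into a fixed grid of $h\times h$ *cells*.

*Lemma 2:* The leader can learn all row sums and all cell sums of a $q$-shared matrix by exchanging $O(qN/A+N/h)$ words with each member.

*Proof:* Write $A=2^a$ and $c=6a$. Consider strings of length $c$ over an alphabet of size $512$. At most $2^c\,512^{3c/4}$ strings agree with a given string in more than $c/4$ positions. A greedy choice therefore gives at least

$$512^{c/4}/2^c=2^{5c/4}\ge A^7$$

strings, any two of which agree in at most $c/4$ positions. All nodes fix the same $A^7$ such strings.

Split the rows into groups of size $A^7$, and identify the rows of each group with these strings. Split the columns into blocks of size $A^{3072}=2^{512c}$. Identify the columns of each block with the binary vectors $x=(x_{j,k})$, where $1\le j\le c$ and $1\le k\le512$.

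*The identity.* Fix a group, a block, and one term $C(u,x)s(u)t(x)$ of (3). Row $u$ *owns* the $c$ variables $x_{j,u_j}$. For $I\subseteq\{1,\dots,c\}$, put

$$m_{u,I}(x)=\prod_{j\in I}x_{j,u_j}.$$

On the block, $t$ is given by a unique multilinear polynomial. For each $u$ it therefore has a unique expansion

$$t(x)=\sum_I m_{u,I}(x)\,t_{u,I}(x),\tag{4}$$

in which no $t_{u,I}$ involves a variable owned by $u$. With $u'$ ranging over the group, define

$$\sigma_I(x)=\sum_{u'}s(u')\,m_{u',I}(x),\qquad Z(u,x)=\sum_I\sigma_I(x)\,t_{u,I}(x),$$

$$Y(u,x)=-\sum_{u'\ne u}s(u')\sum_I m_{u',I}(x)\,t_{u,I}(x).$$

By (4), the terms of $Z$ with $u'=u$ add up to $s(u)t(x)$. Hence

$$s(u)\,t(x)=Y(u,x)+Z(u,x).\tag{5}$$

Column $x$ of $Z$ is determined by the values of $t$ on the block and the $2^c=A^6$ numbers $\sigma_I(x)$.

For $u'\ne u$, the monomial $m_{u',I}$ contains at most $c/4$ variables owned by $u$, and $t_{u,I}$ contains none. Thus $Y(u,\cdot)$ lies in the span of the set $\mathcal M_u$ of multilinear monomials containing at most $c/4$ variables owned by $u$. By Hoeffding's inequality,

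$$|\mathcal M_u|\le e^{-c/8}A^{3072}\le A^{3072}/A.\tag{6}$$

*Cell sums.* The leader sends each column the values of $t$ on its block and its numbers $\sigma_I(x)$ for every group. This takes $A^{3072}+A^6N/A^7\le2N/A$ field elements. It sends each row the coefficients of $Y(u,\cdot)$ for every block, which takes at most $N/A$ elements by (6). This is done for all $q$ terms.

For each cell that it meets, row $u$ computes the sum of $C(u,x)Y(u,x)$ over its entries in the cell. It adds the results for the $q$ terms and sends the total. Each column does the same with $Z$. Each sends $N/h$ elements, and by (5) the leader obtains every cell sum. Unused indices contribute zero.

*Row sums.* For each term, column $x$ sends

$$\sum_u C(u,x)\,t_{u,I}(x)$$

for every group and every $I$, where $u$ ranges over the group. Row $u$ sends $\sum_x C(u,x)m(x)$ for every block and every $m\in\mathcal M_u$. Each sends at most $N/A$ elements per term.

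These reports do not depend on $s$. For any vector $s$, the sums $\sum_{u,x}C(u,x)Z(u,x)$ and $\sum_{u,x}C(u,x)Y(u,x)$ are linear combinations of the reports, with coefficients that the leader can compute. By (5), it can evaluate $s^{\mathsf T}Ct$ for every $s$, so it knows $Ct$. The sum of row $u$ of $X$ is $\sum_i s_i(u)(C_it_i)(u)$. ■

### III-C. Exact Counting of Comparisons

*Lemma 3:* Consider a test, a cluster with $\nu$ members, and a set $U$ of members chosen by the leader. The leader can learn, for every member $u$, the number

$$\big|\{v\in U:\ (u,v)\in H,\ z(u,v)\ge0\}\big|,$$

using $\tilde O(\nu n/\lambda)$ words in total w.h.p.

*Proof:* The leader first collects $\alpha$ and $\beta$.

*Equations.* We start by counting, in each row, the arcs of $H\cap(U_1\times U_2)$ with $z=0$, where the leader knows the sets $U_1,U_2$. Use a prime field of size greater than $N^2(1+L^2)$, where $L$ is a known bound on $|z|$.

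The leader announces a uniformly random prime $p\in[\lambda^5,2\lambda^5]$. Let $X$ be the indicator matrix of the arcs of $H\cap(U_1\times U_2)$ with $z\equiv0\pmod p$. Writing brackets for indicators, we have

$$X(u,v)=\sum_{i,j \bmod p}[(u,v)\in H,\ \gamma(u,v)\equiv-i-j]\,[u\in U_1,\ \alpha(u)\equiv i]\,[v\in U_2,\ \beta(v)\equiv j].$$

So $X$ is $p^2$-shared. Expanding $(\alpha+\beta+\gamma)^2$ shows that

$$X'(u,v)=z(u,v)^2X(u,v)$$

is $6p^2$-shared. Apply Lemma 2 with $h=\lambda^2$ to obtain the row sums of $X$ and the cell sums of $X'$. By (1), the cost per member is

$$O(\lambda^{10}N/A+N/\lambda^2)=O(n/\lambda).$$

The field is large enough for these sums to be read as nonnegative integers.

Call an arc a *false positive* if $X(u,v)=1$ but $z(u,v)\ne0$. A cell sum of $X'$ is nonzero exactly when the cell contains a false positive. There are $\Omega(\lambda^5/\log n)$ choices of $p$, and a nonzero value of $z$ has $O(\log n)$ prime divisors. The expected number of false positives is therefore $O(\nu n\log^2n/\lambda^5)$.

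The leader repeats this step until the number of nonzero cells is at most twice that bound. By Markov's inequality, $O(\log n)$ attempts suffice w.h.p. It then asks for $H$ and $\gamma$ on all nonzero cells, at a cost of $O(\lambda^4)$ words per cell. It now knows every false positive and subtracts them from the row sums of $X$. The total cost is $\tilde O(\nu n/\lambda)$.

*Inequalities.* By moving known constants into $\gamma$, assume that $0\le\alpha,\beta<2^b$ with $b=O(\log n)$. Put

$$z_i=\lfloor\alpha/2^i\rfloor+\lfloor\beta/2^i\rfloor+\lfloor\gamma/2^i\rfloor.$$

Then $z_i=2z_{i+1}+e_i$, where $e_i\in\{0,1,2,3\}$ is the sum of the $i$th bits of $\alpha,\beta,\gamma$. Here the $i$th bit of an integer $y$ is $\lfloor y/2^i\rfloor \bmod 2$.

If $z_{i+1}\ge0$, then $z_i\ge0$. If $z_{i+1}\le-2$, then $z_i<0$. Also $z_b\ge0$ exactly when $\gamma\ge0$. It follows that

$$[z\ge0]=[\gamma\ge0]+\sum_{i=0}^{b-1}[z_{i+1}+1=0]\,[e_i\ge2].\tag{7}$$

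The first term, restricted to $H$ and to columns in $U$, is a $1$-shared matrix, so Lemma 2 gives its row sums. Each condition $e_i\ge2$ splits into four patterns of the three bits. A pattern restricts the rows and columns to sets known to the leader, and the arcs to a set known to their endpoints. The remaining terms are therefore $4b$ equation counts of the kind treated above. ■

The count for an interval of values of $z$ is a difference of two threshold counts. On light edges, the endpoints can exchange their labels directly. Lemmas 1 and 3 thus let every node of the network count its outgoing arcs with $z$ in a given interval, using $\tilde O(n^2/\kappa)$ messages in total. By symmetry, the same holds for incoming arcs.

### III-D. Searching

A *search* is specified by a test and $O(\log n)$ disjoint intervals. An arc of $H$ has *class* $j$ if $z$ lies in the $j$th interval.

The search lasts polynomially many *slots*. Nodes are initially *open*, and a closed node stays closed. In each slot, any node may first close itself, and any node may then *call* some classes. Every open node $v$ that has a class-$j$ arc from a caller of $j$ closes. One such caller becomes its parent, and both are told. A node may call each class at most once during the search. Its decisions may depend on everything it has seen.

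*Lemma 4:* W.h.p., a search can be carried out with $\tilde O(n^2/\kappa)$ messages.

*Proof:* The endpoints of light edges exchange labels and send calls directly. In each slot these calls are handled first. All closures and calls are reported to the leaders, which then serve the calls inside their clusters one at a time.

A leader with $\nu$ members divides them into at most $\kappa^2$ chunks of size at most $\lceil n/\kappa^2\rceil$. In a *refresh*, it uses Lemma 3 to learn, for each member $u$, each class and each chunk, the number of arcs of that class from $u$ to open nodes of that chunk. It refreshes at the start. It also refreshes before serving a call if at least $n/\kappa^2$ members have closed since the last refresh.

There are at most $\kappa^2+1$ refreshes. Their total cost is

$$\tilde O(\kappa^4\nu n/\lambda)=\tilde O(\nu n/\kappa^2).$$

To serve a call by $u$, the leader asks $u$ for $H$ and $\gamma$ on its arcs to the fewer than $n/\kappa^2$ members closed since the last refresh. Subtraction gives the current counts for $u$. For each chunk whose count in the called class is positive, the leader reads all arcs from $u$ to that chunk and closes the appropriate nodes.

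There are $O(\nu\log n)$ calls. Every reading of a chunk closes at least one node, so there are at most $\nu$ readings. Serving the calls thus costs $\tilde O(\nu n/\kappa^2)$ words. Summing over the clusters and multiplying by $O(\kappa\log n)$ proves the lemma. ■

## IV. CODED SHORTEST PATHS

### IV-A. The CSP Algorithm

The algorithm, called CSP (Coded Shortest Paths), is built from counts and searches. From now on, "arc" means a usable arc.

A weight function $g$ is *admissible* if it has the form (2). For an integer potential $\phi$, with $\phi(v)$ known to $v$, the reduced weight

$$g_\phi(u,v)=g(u,v)+\phi(u)-\phi(v)$$

is again admissible. The *rounded length* $\hat g$ is the largest power of two not exceeding $g$ when $g\ge1$, and zero otherwise. Thus

$$\hat g\le\max(g,0)\le2\hat g.\tag{8}$$

Counts and searches can be confined to the parts of a partition of $V$. Suppose that each node knows an integer name $k(v)$ of its part and that $|z|\le L$. Adding $3L(k(u)-k(v))$ to $z$ leaves arcs inside parts unchanged and moves all other arcs outside $[-L,L]$.

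A *wave* is a search with one class for each rounded length. Each node has a start time $\delta(v)$, which is a nonnegative integer or $\infty$. One unit of time consists of $n+1$ slots. A node that is still open at time $\delta(v)$ closes itself in the first slot of that time. A node that closes at time $\tau$ calls length zero in the next slot, and calls length $2^j$ in the first slot of time $\tau+2^j$. By induction on time, node $v$ closes at time

$$\min_u\{\delta(u)+\operatorname{dist}_{\hat g}(u,v)\}.\tag{9}$$

Arcs with $g<0$ can be given length zero or omitted, by taking $[-L,0]$ or $\{0\}$ as the interval of the zero class.

*Lemma 5:* Let $g$ be admissible, let $G'$ consist of the arcs inside the parts of a partition, and let each node hold integers $d(v)$ and $\phi(v)$. W.h.p., each of the following operations takes $\tilde O(n^2/\kappa)$ messages.

- RELAX replaces each $d(v)$ by the minimum of $d(v)$ and of $d(u)+g(u,v)$ over $(u,v)\in G'$.
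- IMPROVE$(\phi)$ replaces $d$ by labels $d'$, and finds a rooted forest in $G'$, such that:
  - (a) $d'(v)=d(u)+g(Q)$, where $Q$ is the forest path to $v$ from its root $u$;
  - (b) $d'(v)\le d(u)+g(Q)$ for every walk $Q$ in $G'$ from any $u$ to $v$ whose arcs all have $g_\phi\ge0$, including the empty walk.

*Proof:* For RELAX, all nodes run binary searches in parallel. A node $v$ with guess $y(v)$ counts its incoming arcs in $G'$ with $y(v)-d(u)-g(u,v)\ge0$.

For IMPROVE, let $\psi$ be $\phi$ minus a common constant large enough that $\psi\le d$. Repeat the following step. Run a wave for $g_\psi$ in $G'$, omitting negative arcs, with start times $\delta=d-\psi$. Then add each node's closing time $\tau(v)$ to $\psi(v)$.

By (8) and (9), we have $0\le\tau(v)\le\delta(v)$, and $\tau(v)\le\tau(u)+g_\psi(u,v)$ on nonnegative arcs. Hence $\psi$ never decreases, $\psi\le d$ is preserved, and nonnegative arcs stay nonnegative. This proves (b) for $d'=\psi$ after any number of steps.

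Let $\rho(v)$ be the minimum of $\delta(u)+g_\psi(Q)$ over walks $Q$ in $G'$ from any $u$ to $v$ that use only nonnegative arcs. By (8), $\tau(v)\ge\rho(v)/2$. The step lowers the value of a minimizing walk by $\tau(v)$, and that walk remains available. So the nonnegative integer $\rho(v)$ at least halves.

After $O(\log n)$ steps, $\rho$ vanishes everywhere. In one more wave, every node closes at time zero. The roots of this wave have $\psi=d$, and its parent arcs have $g_\psi=0$. This proves (a). ■

Lemma 5 already solves the problem for nonnegative weights. For negative weights we need the decomposition of [16], which we implement with waves.

*Lemma 6:* Let $g$ be admissible and $1/4\le D\le n^{O(1)}$. There is a procedure that succeeds w.h.p., using $\tilde O(n^2/\kappa)$ messages, and assigns each node a rank $k(v)\in\{1,\dots,n\}$ with the following properties. Call an arc $(u,v)$ *backward* if $k(u)>k(v)$.

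1. On success, $\operatorname{dist}_{\hat g}(u,v)\le D$ whenever $k(u)=k(v)$. The distance is taken in the whole graph.
2. For each arc $e$, the probability that the procedure succeeds and $e$ is backward is at most $\Lambda\hat g(e)/D$, where $\Lambda=O(\log^2n)$ is a fixed integer.

*Proof:* At stage $j=0,1,\dots$ there are disjoint active sets of size at most $s=n(3/4)^j$. Each active set $X$ has a spanning tree of network edges and an interval of $|X|$ ranks. Initially $X=V$, with a tree given by [4]. When $s<2$, the active sets are singletons and take their ranks. Otherwise all active sets are processed in parallel, with distances measured under $\hat g$ inside each set.

*Classifying balls.* Each node has an out-ball and an in-ball of radius $D/2$. In one trial, nodes mark themselves independently with probability $1/s$. A forward wave and a reversed wave from the marked nodes tell every node whether each of its balls contains a mark.

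A ball of size $y$ has no mark with probability $\theta^{y/s}$, where $\theta=(1-1/s)^s\in[1/4,1/e]$. On this range, $\theta^{1/2}-\theta^{3/4}>1/10$. After $O(\log n)$ trials, every ball can therefore be declared *small* or *large* so that, w.h.p., small balls have fewer than $3s/4$ nodes and large balls have more than $s/2$.

*Carving.* Start a forward search and a reversed search. A node closed in either one also closes itself in the other. A token carrying the interval of unused ranks traverses the tree of $X$.

When the token reaches an open node with a small ball, that node draws an exponential radius $r$ with mean $\mu=D/(C'\log n)$, for a large constant $C'$. It runs a wave from itself through the open nodes, in the direction of the small ball, and stops it after time $\min(r,D/2)$. Parents pass the stopping time to their children.

The nodes reached form an active set of the next stage. They count themselves along the tree of the wave. They receive the highest unused ranks in the case of an out-ball, and the lowest in the case of an in-ball. When the token finishes, the nodes still open take one common unused rank and leave the procedure.

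The procedure succeeds if no ball is misclassified and no radius exceeds $D/2$, which holds w.h.p. Each carved set then lies in a small ball, so it has the required size. Each node is carved at most once per stage, so it calls each class at most once in each search. Altogether there are $O(\log^2n)$ searches and $\tilde O(n)$ other messages.

If $u$ and $v$ remain open in $X$, then the out-ball of $u$ and the in-ball of $v$ are both large. They intersect, which proves property 1.

An arc $e=(u,v)$ can become backward only if, while both ends are open in the same active set, an out-ball takes $u$ but not $v$, or an in-ball takes $v$ but not $u$. Given that an out-radius reaches $u$, the probability that it misses $v$ is at most $\hat g(e)/\mu$, by memorylessness. The case of an in-radius is symmetric. In each stage, at most one carving takes an endpoint while both are open. Summing over the $O(\log n)$ stages proves property 2. ■

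We call the output a *$D$-decomposition*. Its parts are the sets of nodes of equal rank. The complete algorithm is given in Fig. 1, where $R=\Theta(\log n)$ has a sufficiently large constant.

> **Coded Shortest Paths (CSP)**
>
> - *Initialization:* Form the clusters of Lemma 1 and set $\phi=0$. Let $B_0$ be the least power of two that is at least $nW$.
> - *Phases:* For $B=B_0,B_0/2,\dots,1$:
>   1. Put $g=(nw)_\phi+B$ and $D_i=2^iB/4$. Choose $i^*=O(\log n)$ so that $D_{i^*}$ exceeds the known bound on $|g|$ by a sufficiently large power of $n$.
>   2. For each level $i=0,\dots,i^*$, draw $R$ $D_i$-decompositions, all independently. Set $\pi_k=0$ for each decomposition $k$ of level $0$.
>   3. For $i=1,\dots,i^*$ and each decomposition $k$ of level $i$, work with $g$ inside the parts of $k$.
>      - For each decomposition $k'$ of level $i-1$, start from $d=0$. Apply IMPROVE$(\pi_{k'}-(n+1)Bk')$ followed by RELAX, $10\Lambda+1$ times.
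>      - Let $\pi_k(v)$ be the least of the $R$ resulting labels of $v$.
>   4. For the first decomposition $k$ of level $i^*$, add $\pi_k-(n+1)Bk$ to $\phi$.
> - *Output:* Put $g=nw+1$ and $M=n(nW+1)$. Set $d(S)=0$ and $d(v)=3M$ for $v\ne S$. Apply IMPROVE$(\phi)$ to the whole graph. If $d'(v)\le M$, node $v$ outputs $\lfloor d'(v)/n\rfloor$ and its parent. Otherwise it reports that it is unreachable.

Fig. 1. The CSP algorithm.

### IV-B. Analysis of Correctness and Message Complexity

*Theorem 1:* Let the arcs of a connected $n$-node network have integer weights of absolute value $n^{O(1)}$, with no negative cycle. W.h.p., CSP computes the exact distances from $S$ and a shortest path tree in polynomially many rounds, using $O(n^{2-\epsilon})$ messages of $O(\log n)$ bits, where $\epsilon=10^{-6}$.

*Proof:* We show that a phase which starts with $(nw)_\phi\ge-2B$ ends w.h.p. with $(nw)_\phi\ge-B$. The first phase meets this assumption.

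Within the phase, $g\ge-B$. Potentials cancel on closed walks, and $w$ has no negative cycle. Hence a closed walk with $\ell$ arcs has $g$-weight at least $B\ell$.

*Nonpositive walks are short.* Let $Q$ be a walk with $|Q|$ arcs and $g(Q)\le0$ inside one part of a successful $D$-decomposition. By Lemma 6 and (8), there is a return walk of $g$-weight at most $2D$. The resulting closed walk gives $B|Q|\le2D$. Since $\hat g\le g+B$ on every arc, we obtain

$$|Q|\le2D/B,\qquad \hat g(Q)\le g(Q)+B|Q|\le2D.\tag{10}$$

*The potentials.* For a decomposition $k$, let $\pi_k^*(v)$ be the least $g$-weight of a walk that ends at $v$ and stays in its part. The empty walk is allowed. The minimum is attained by a simple path, so $-nB\le\pi_k^*\le0$.

The potential

$$\pi_k^*-(n+1)Bk\tag{11}$$

gives nonnegative reduced weight to every arc that is not backward under $k$. Inside a part, this is the triangle inequality. If $k(u)<k(v)$, the reduced weight is at least $-B-nB+(n+1)B=0$.

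*Induction on the level.* We claim that w.h.p. $\pi_k=\pi_k^*$ for every decomposition $k$. At level $0$, (10) shows that every nonpositive walk inside a part is empty. Thus $\pi_k^*=0$.

Now fix a successful decomposition $k$ of level $i\ge1$, a node $v$, and a simple path $Q$ attaining $\pi_k^*(v)$. By (10),

$$\hat g(Q)\le2D_i=4D_{i-1}.$$

The decompositions of level $i-1$ are independent of $Q$. By Lemma 6 and Markov's inequality, each of them fails or makes more than $10\Lambda$ arcs of $Q$ backward with probability at most $2/5+o(1)\le1/2$. So with probability at least $1-2^{-R}$, some successful $k'$ makes at most $10\Lambda$ arcs of $Q$ backward.

Removing those arcs splits $Q$ into at most $10\Lambda+1$ segments. By the induction hypothesis and (11), all arcs in these segments are nonnegative under the potential passed to IMPROVE.

By Lemma 5(b), each IMPROVE propagates the bound "label at most prefix weight" across one more segment. Each RELAX propagates it across the next removed arc. Labels never increase, so the run for $k'$ ends with

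$$d(v)\le g(Q)=\pi_k^*(v).$$

Conversely, by Lemma 5(a), every label of $v$ in every run is the weight of a walk ending at $v$ inside its part. It is therefore at least $\pi_k^*(v)$. A union bound over nodes, decompositions and levels proves the claim.

*End of the phase.* By the choice of $i^*$ and Lemma 6, the decomposition used in step 4 has no backward arc w.h.p. Its potential (11) then makes $g$ nonnegative on all arcs. Equivalently, the updated $\phi$ satisfies $(nw)_\phi\ge-B$. The phase changes $\phi$ by $O(n^2B)$, so all numbers remain polynomially bounded.

*The output.* After the last phase, $g=nw+1$ satisfies $g_\phi\ge0$ on every arc. Lemma 5 gives

$$d'(v)=\min_u\{d(u)+\operatorname{dist}_g(u,v)\}.$$

A simple path has $g$-weight between $-M$ and $M$, so every term with $u\ne S$ is at least $2M$. Thus $d'(v)\le M$ exactly when $v$ is reachable from $S$.

In that case the forest path to $v$ starts at $S$ and minimizes $nw(Q)+|Q|$. Since a simple path has fewer than $n$ arcs, this path also minimizes $w(Q)$, and its $w$-weight is $\lfloor d'(v)/n\rfloor$.

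*The cost.* CSP invokes Lemmas 1, 5 and 6 polylogarithmically many times. Each invocation takes polynomially many rounds and, w.h.p., $\tilde O(n^2/\kappa)$ messages. Since $\kappa\ge n^{4\cdot10^{-6}}/2$, the total is $O(n^{2-\epsilon})$. ■

Theorem 1 applies to the route computations of a synchronous learning algorithm whenever the two ends of an edge hold the same estimate of its weight, rounded to inverse polynomial precision. Under these conditions it lowers the $O(n^2)$ messages charged for each Bellman-Ford run in [1] to $O(n^{2-\epsilon})$. It does not reduce the cost of exploring the edges.

## V. CONCLUSION

Exact shortest paths do not require a quadratic number of messages when nodes know their neighbors, even if the weights are directed and negative. That each weight is known at both ends of its edge is enough to replace the exchange of distance labels by coded summaries. The result is asymptotic: $\epsilon$ is very small and has not been optimized, the running time is a large polynomial, and nothing is gained on sparse networks. The best possible exponent remains open.

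## VI. REFERENCES

[1] P. Tehrani and Q. Zhao, "Distributed online learning of the shortest path under unknown random edge weights," in *Proc. IEEE ICASSP*, 2013.

[2] S. Kutten, G. Pandurangan, D. Peleg, P. Robinson, and A. Trehan, "On the complexity of universal leader election," *J. ACM*, vol. 62, no. 1, 2015.

[3] B. Awerbuch, O. Goldreich, D. Peleg, and R. Vainish, "A trade-off between information and communication in broadcast protocols," *J. ACM*, vol. 37, no. 2, 1990.

[4] V. King, S. Kutten, and M. Thorup, "Construction and impromptu repair of an MST in a distributed network with $o(m)$ communication," in *Proc. ACM PODC*, 2015, arXiv:1502.03320.

[5] R. Gmyr and G. Pandurangan, "Time-message trade-offs in distributed algorithms," in *Proc. DISC*, 2018, arXiv:1810.03513.

[6] T. Izumi, N. Kitamura, and T. Masuzawa, "Beating quadratic time–message trade-off in distributed minimum spanning tree construction," arXiv:2608.30299, 2026.

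[7] P. Robinson, "Being fast means being chatty: The local information cost of graph spanners," in *Proc. ACM-SIAM SODA*, 2021, arXiv:2003.09895.

[8] F. Dufoulon, G. Pandurangan, P. Robinson, and M. Scquizzato, "The singular optimality of distributed computation in LOCAL," arXiv:2411.07011, 2024.

[9] F. Dufoulon, F. Magniez, and G. Pandurangan, "Tight communication bounds for distributed algorithms in the quantum routing model," arXiv:2602.15529, 2026.

[10] Y. Cheng, T. Jiang, P. Sawettamalya, and H. Yu, "On the communication complexity of maximum matching and negative-weight shortest paths," arXiv:2607.05751, 2026.

[11] F. Dufoulon, S. Pai, G. Pandurangan, S. Pemmaraju, and P. Robinson, "Message optimality and message-time trade-offs for APSP and beyond," arXiv:2504.21781, 2025.

[12] M. Ye and A. Barg, "Explicit constructions of high-rate MDS array codes with optimal repair bandwidth," *IEEE Trans. Inf. Theory*, vol. 63, no. 4, 2017.

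[13] A. S. Rawat, I. Tamo, V. Guruswami, and K. Efremenko, "MDS code constructions with small sub-packetization and near-optimal repair bandwidth," *IEEE Trans. Inf. Theory*, vol. 64, no. 10, 2018.

[14] V. Vassilevska Williams and R. Williams, "Finding, minimizing, and counting weighted subgraphs," *SIAM J. Comput.*, vol. 42, no. 3, 2013.

[15] P. N. Klein and S. Subramanian, "A randomized parallel algorithm for single-source shortest paths," *J. Algorithms*, vol. 25, no. 2, 1997.

[16] A. Bernstein, D. Nanongkai, and C. Wulff-Nilsen, "Negative-weight single-source shortest paths in near-linear time," in *Proc. IEEE FOCS*, 2022.

[17] N. Fischer, B. Haeupler, R. Latypov, A. Roeyskoe, and A. L. Sulser, "A simple parallel algorithm with near-linear work for negative-weight single-source shortest paths," in *Proc. SOSA*, 2025.
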